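# Fair Ranking Beyond Position Bias: Which Click Models Admit Envy-Free and Pareto Optimal Rankings?

Claude

*Autonomous unpublished manuscript*

## Abstract

Impact-based fairness asks for a ranking policy that is Pareto optimal for the ranked items and under which no item would gain by trading places with another. Its theory assumes that an item's clicks do not depend on which other items are shown, whereas most models of user behavior say that they do. We prove that this assumption cannot be dropped. We consider click models with $K$ displayed positions that obey the examination hypothesis, with positive examination probabilities that are analytic or nonincreasing in the relevances. In this class, envy-free and Pareto optimal policies exist in every market *if and only if the model is position-based*.

We then measure the conflict in the cascade model. When users never abandon a list early, Pareto optimality can force an envy factor arbitrarily close to $n-1$ among $n>K\ge2$ items. Conversely, there are markets in which every policy with envy factor $\alpha$ can be improved for all items at once by any factor below $K/(4\alpha)$. We match this bound up to a constant by maximizing Nash social welfare over randomly shortened lists. Thus the worst-case efficiency loss at envy factor $\alpha$ is $\Theta(1+K/\alpha)$, where for $\alpha<2$ the platform must be allowed to leave positions empty.

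## 1 Introduction

A platform that ranks products, articles or job candidates decides how many clicks each of them receives. Saito and Joachims [16] proposed to judge this decision by the standards of fair division. No item should prefer the positions of another item, no item should fare worse than under random ranking, and the policy should be Pareto optimal. They asked whether such policies exist and can be computed. They showed that maximizing Nash social welfare (NSW) meets the axioms exactly for one position, and approximately when every item has enough near twins.

Their analysis lets impact depend on the user, the item and the item's own position. For clicks, this is the *position-based model* (PBM). However, a user who has found what she wants may stop reading, so a good item takes attention from the items below it. The cascade model [6] and its descendants [3] were built to describe this effect. A theory of fairness stated in terms of impact therefore has to answer a further question: for which kinds of user behavior are its axioms consistent?

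We answer this question for models that display $K$ items and obey the examination hypothesis, under a regularity condition met by the standard click models. **In this class, the PBM is the only model in which envy-freeness and Pareto optimality are always compatible** (Theorem 1). Any dependence of examination on the other items, however weak, yields a market in which every envy-free policy can be strictly improved for every item.

In the cascade model, small relaxations of the axioms do not resolve the conflict. For users who read until they click or the list ends, Pareto optimality can leave an item with roughly a $1/(n-1)$ fraction of the clicks it would get in another item's place (Theorem 2). Exact envy-freeness can cost *every* item a factor close to $K/4$, even when each item has arbitrarily many exact twins (Theorem 3).

Finally, we show what can be achieved. We modify the NSW policy by ending each list at a random point. One parameter then controls both envy and efficiency (Theorem 4), and in the cascade model the resulting trade-off is optimal up to a constant factor (Corollary 5).

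## 2 Related Work

**Fair Ranking and Click Models.** Exposure-based fairness ties an item's exposure to its merit [17]. Kletti et al. [11] compute optimal trade-offs between this kind of fairness and user utility under a cascade-type model. Their notion of Pareto optimality concerns these two objectives, and they do not study envy. The impact-based approach of [16] has been made faster [20] and adapted to reciprocal recommendation [18]. We know of no earlier work that determines which click models it is consistent with. Our algorithm uses the dynamic program for cascade users from [1, 10] inside a Frank–Wolfe iteration, a method applied to fair ranking by Do et al. [7].

**Fair Division.** When agents care only about their own bundles, envy-free and Pareto optimal lotteries exist very generally [5, 9]. This gives the easy direction of Theorem 1. Such lotteries are PPAD-hard to find in matching markets, but maximizing NSW there is envy-free up to a factor of two [19]. Related guarantees hold under other constraints [4, 12]. Our envy analysis in Theorem 4 follows the familiar route through the first-order conditions of NSW. Theorem 2 shows that no constant factor is compatible with exact Pareto optimality for cascade users.

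Envy-freeness and efficiency are known to conflict in production economies [15] and in two-sided matching [19]. Those results give counterexamples, whereas we must find one inside each click model other than the PBM. The definition of envy under externalities through an exchange of bundles comes from [2, 21]. Our Lemma 6 uses the known fact that transfers cannot remove an envy cycle of positive total weight [8]. There is no money in our markets, so we simulate transfers with users who rarely click.

## 3 Impact-Based Fairness under General Click Models

A *market* consists of $n\ge K$ items, $m$ users and relevances $r(u,i)\in[0,1]$. Every item has positive relevance for some user. A *list* $\sigma=(\sigma_1,\dots,\sigma_K)$ displays $K$ distinct items. A *policy* $\pi$ gives each user $u$ a distribution $\pi(\cdot|u)$ over lists.

### 3.1 Behavior of Users

The *examination hypothesis* says that a user clicks an item when she examines it and finds it relevant, and that these two events are independent [3].

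**Definition 1 (Click Model).** A click model consists of continuous functions $E_1,\dots,E_K:[0,1]^K\to[0,1]$ that are positive on $[0,1)^K$, such that $E_k$ does not depend on its $k$-th argument. If the displayed items have relevances $z=(z_1,\dots,z_K)$, position $k$ is clicked with probability $z_kE_k(z)$.

The model is *regular* if all $E_k$ are real analytic on $(0,1)^K$, or if all $E_k$ are nonincreasing in every argument. It is *position-based* if all $E_k$ are constant.

Our main example is the *cascade model with persistence* $q\in(0,1]$:
$$E_k(z)=q^{k-1}\prod_{l<k}(1-z_l).$$
Here the user reads from the top, leaves after her first click, and otherwise continues with probability $q$. We write
$$S:=1+q+\dots+q^{K-1}$$
for the expected number of positions read when nothing is relevant. If $q=1$, then $S=K$.

The dependent click, click chain and user browsing models all have polynomial $E_k$, as does the dynamic Bayesian network model with a common satisfaction probability [3]. With positive parameters, they are all regular click models.

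### 3.2 Impact on Items

The *exposure* of item $i$ to user $u$ in list $\sigma$ is
$$x_i(u,\sigma):=E_k\big(r(u,\sigma_1),\dots,r(u,\sigma_K)\big)\quad\text{if }\sigma_k=i,$$
and is zero if $i$ is not displayed. The *impact* on $i$ is its expected number of clicks,
$$\mathit{Imp}_i(\pi):=\sum_u \mathbb E_{\sigma\sim\pi(\cdot|u)}\big[r(u,i)\,x_i(u,\sigma)\big].$$
As in [16], the utility to the users is the sum of the impacts. A policy that is better for every item therefore also has higher user utility.

### 3.3 Fairness Axioms

Let $\sigma^{ij}$ be the list obtained by exchanging the roles of $i$ and $j$. If only one of them is displayed, the other replaces it. Let $\pi^{ij}$ apply this exchange to every list drawn by $\pi$.

**Definition 2 (Envy).** A policy is *$\alpha$-envy-free* if $\mathit{Imp}_i(\pi^{ij})\le\alpha\,\mathit{Imp}_i(\pi)$ for all $i,j$. It is *envy-free* if this holds with $\alpha=1$.

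Under the PBM, this is the envy-freeness axiom of [16].

**Definition 3 (Efficiency).** A policy is *Pareto optimal* if no policy gives every item at least as much impact and some item more. For $\beta\ge1$, a policy $\pi$ is *$\beta$-efficient* if no policy $\pi'$ has $\mathit{Imp}_i(\pi')>\beta\,\mathit{Imp}_i(\pi)$ for every item $i$.

Pareto optimal policies are $1$-efficient. Our impossibility results do not need the third axiom of [16], dominance over uniform ranking.

### 3.4 Which Click Models Satisfy the Axioms?

**Theorem 1.** *For a regular click model, the following are equivalent.*

1. *The model is position-based.*
2. *Every market has an envy-free and Pareto optimal policy.*
3. *Every market with at most $2K$ items, whose users have at most two distinct relevance vectors, has an envy-free and $1$-efficient policy.*

All proofs are in Appendix A. The idea is that users with very low relevances behave almost as in a PBM. Many such users let the platform transfer impact between items at fixed rates. If one further user is added, efficiency determines her list, and envy-freeness requires that no two items gain jointly by trading places in it. We show that this forces the total exposure $\sum_kE_k$ to be constant, and then each $E_k$ in turn.

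By compactness, a market that violates statement 3 also has no $(1+\varepsilon)$-envy-free and $(1+\varepsilon)$-efficient policy, for some $\varepsilon>0$. Appendix B shows that the regularity assumption cannot simply be removed, and that the impossibility extends to logit choice.

### 3.5 The Cascade Model Violates Relaxed Axioms

Table 1 shows a market with one niche item and $n-1$ popular items, where $\delta$ is small.

**Table 1: Relevances in a market where Pareto optimality forces envy.**

| | niche item $0$ | popular items $1,\dots,n-1$ |
|---|---|---|
| $r(u_1,\cdot)$ | $\delta^2$ | $1$ |
| $r(u_2,\cdot)$ | $\delta/2$ | $\delta$ |

A Pareto optimal policy maximizes a weighted sum of impacts. The niche item cares mostly about $u_2$, and it needs a high weight to be shown to her. With a high weight, it is also always ranked first for $u_1$, because it hardly blocks the items below it. That position is worth little to the niche item and a great deal to every other item.

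**Theorem 2.** *Consider the cascade model with $q=1$ and $n>K\ge2$. For every $\alpha<n-1$, there is a market with $n$ items and two users in which no Pareto optimal policy is $\alpha$-envy-free. Every market with $n$ items has a Pareto optimal policy that is $n$-envy-free.*

The lower bound applies in particular to the NSW policy and its merit-weighted variants in [16]. The next theorem relaxes both axioms together.

**Theorem 3.** *Consider the cascade model with any persistence $q$. Let $\alpha\ge1$ and $1\le\beta<S/(4\alpha)$. There is a market in which no $\alpha$-envy-free policy is $\beta$-efficient. This holds whether or not lists shorter than $K$ are allowed, and the market can be chosen so that every item has arbitrarily many exact twins.*

The construction is a cycle of item groups. Each group could fill all $K$ positions for its own users, but the envy of the preceding group limits it to $O(\alpha)$ positions' worth of exposure. The twins show that the large-market argument of [12, 16] does not carry over to cascade users.

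## 4 Computing Rankings with Envy and Efficiency Guarantees

In Table 1, a rarely clicked item can hold a valuable position at almost no cost to the others. We can make every position costly by ending the list after it with a fixed probability.

This works for more than the cascade model. Call a click model *sequential with decay* $q\in(0,1]$ if

- $E_k$ depends only on $z_1,\dots,z_{k-1}$, and
- deleting an entry of a list, and moving the later entries up, multiplies the exposure of each later entry by at least $1/q$.

Such a model also defines exposure for lists shorter than $K$. The cascade model with persistence $q$ is sequential with decay $q$. We again write $S=\sum_{k=1}^Kq^{k-1}$.

Fix a real parameter $L\ge1$ and let $\gamma:=1-1/L$. Let $\Pi_L$ be the set of policies that draw a list of length at most $K$ and then, independently after each entry, cut it off with probability $1/L$. The $k$-th entry is shown with probability $\gamma^{k-1}$. This is the geometric stopping rule of rank-biased precision [14], here imposed by the platform. We solve
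$$\max_{\pi\in\Pi_L}\ \sum_i\log \mathit{Imp}_i(\pi).$$
For $\pi\in\Pi_L$ with positive impacts, define
$$\operatorname{gap}(\pi):=\max_{\pi'\in\Pi_L}\sum_i\frac{\mathit{Imp}_i(\pi')}{\mathit{Imp}_i(\pi)}-n .$$
The program has a maximizer with positive impacts, and its gap is zero by first-order optimality.

**Theorem 4.** *Let the click model be sequential with decay $q$, and let $\pi\in\Pi_L$ have gap at most $\varepsilon$.*

1. *The policy $\pi$ is $\big(\gamma+L(1+\varepsilon)\big)$-envy-free.*
2. *Every policy $\pi'$ satisfies*
$$\frac1n\sum_i\frac{\mathit{Imp}_i(\pi')}{\mathit{Imp}_i(\pi)}\le\beta:=\Big(1+\frac{S-1}{L}\Big)\Big(1+\frac\varepsilon n\Big).$$
*In particular, $\pi$ is $\beta$-efficient, and the geometric mean of its impacts is within a factor $\beta$ of the maximum.*
3. *If the empty positions are filled uniformly at random with the remaining items, the resulting policy is $\big(1+L(1+\varepsilon)\big)$-envy-free and $\beta$-efficient.*
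4. *In the cascade model, for $0<\varepsilon\le1$, such a policy $\pi$ can be found in $O(n^3\varepsilon^{-2}\log n)$ iterations. Each iteration solves one sorting problem and one dynamic program of size $O(nK)$ per user.*

### 4.1 Controlling the Envy/Efficiency Trade-Off

At the optimum, $L=1$ gives an exactly envy-free and $S$-efficient policy. Larger values of $L$ accept more envy in return for efficiency. Theorem 3 shows that the worst-case trade-off cannot be improved by more than a constant factor.

**Corollary 5.** *In the cascade model, let $\beta^*(\alpha)$ be the infimum of all $\beta\ge1$ such that every market has an $\alpha$-envy-free and $\beta$-efficient policy. If short lists are allowed, then for all $\alpha\ge1$,*
$$\max\Big\{1,\frac{S}{4\alpha}\Big\}\le\beta^*(\alpha)\le1+\frac{2(S-1)}{\alpha+1}.$$
*If all $K$ positions must be filled, the lower bound still holds, and $\beta^*(\alpha)\le1+(S-1)/(\alpha-1)$ for $\alpha\ge2$. In these ranges, $\beta^*(\alpha)=\Theta(1+S/\alpha)$.*

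The upper bounds follow from Theorem 4 with $\varepsilon=0$. For the first, take $L=(\alpha+1)/2$ and use $\gamma\le L-1$. For the second, take $L=\alpha-1$.

## 5 Conclusion

Among regular click models, envy-freeness and Pareto optimality are always compatible exactly when examination depends on position alone. A platform whose users follow the cascade model may have to choose between them. We determined the worst-case terms of this choice up to a constant factor and gave a policy that attains them.

Our lower bounds are worst-case statements, and the markets in Theorem 3 are large and highly uneven. The size of the conflict on real click logs remains to be measured. It is also open whether exact envy-freeness is always possible at an $O(S)$ loss when every position must be filled.

## A Proofs

### A.1 From One User to a Market

Fix a single user with relevances $r\in(0,1)^n$, and write $x_l(\sigma)$ for the exposure of item $l$ to her. Given *bids* $b\in(0,\infty)^n$, call a list *$b$-optimal* if it maximizes $\sum_lb_lx_l(\sigma)$. The joint gain of $i$ and $j$ from an exchange is
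$$\Delta_{ij}(\sigma):=b_i\big(x_i(\sigma^{ij})-x_i(\sigma)\big)+b_j\big(x_j(\sigma^{ij})-x_j(\sigma)\big).$$
We extend functions of lists linearly to distributions over lists.

**Lemma 6.** *Let $n>K$. Suppose that some pair $i,j$ has $\Delta_{ij}(\sigma)>0$ for every $b$-optimal $\sigma$. Then some market with $n$ items and at most two distinct relevance vectors has no envy-free and $1$-efficient policy.*

*Proof.* Let $e_k:=E_k(0)>0$, and let $x^\infty(\sigma)$ be the exposure vector in the PBM with these constants. The convex hull $Y$ of the vectors $x^\infty(\sigma)$ lies in the hyperplane $\sum_ly_l=\sum_ke_k$. It contains the point $\bar y$ with equal coordinates, which is attained by the uniform distribution.

Since $n>K$, for any $l\ne l'$ some list ranks $l$ first and omits $l'$. Starting from the uniform distribution, move a little probability from this list to the one with $l'$ in place of $l$. This transfers exposure from $l$ to $l'$ and changes nothing else. By convexity, there is $\delta>0$ such that $Y$ contains every point of the hyperplane within sup-distance $2\delta$ of $\bar y$. Set $M:=\max_lb_l/\delta$.

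For large $N$, form a market from the given user and $N$ background users, each with relevance $Mr_l/(Nb_l)$ for item $l$. Describe a policy by the distribution $\pi_0$ of the given user and the average $\pi_1$ of the background users' distributions. Then
$$\frac{b_l}{r_l}\,\mathit{Imp}_l=b_l\,x_l(\pi_0)+M\,x^N_l(\pi_1),$$
where $x^N$ denotes exposure to a background user. By continuity, $x^N\to x^\infty$ uniformly.

Suppose that each of these markets has an envy-free and $1$-efficient policy. Both properties are invariant under rescaling each item's impact, and both pass to limits. A limit point $(\pi_0,\pi_1)$ of these policies is therefore envy-free and $1$-efficient for the payoffs
$$b_l\,x_l(\pi_0)+My_l,\qquad y:=x^\infty(\pi_1).$$
Envy-freeness says that, for all $l,l'$,
$$b_l\big(x_l(\pi_0^{ll'})-x_l(\pi_0)\big)+M(y_{l'}-y_l)\le0.\tag{1}$$
Exposures lie in $[0,1]$, so (1) gives $y_{l'}-y_l\le\delta$. Hence $y$ is within $\delta$ of $\bar y$.

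Adding (1) for $(i,j)$ and $(j,i)$ gives $\Delta_{ij}(\pi_0)\le0$. So $\pi_0$ puts positive probability on a list that is not $b$-optimal. Take a $b$-optimal list $\sigma^*$ and let $d_l:=b_l\big(x_l(\sigma^*)-x_l(\pi_0)\big)$. The mean $\bar d$ of the $d_l$ is positive.

For small $\theta>0$, replace $\pi_0$ by $(1-\theta)\pi_0+\theta\sigma^*$, and replace each $y_l$ by $y_l+\theta(\bar d-d_l)/M$. The new vector lies in $Y$. Every payoff increases by $\theta\bar d$, contradicting $1$-efficiency. ∎

**Lemma 7.** *Assume statement 3 of Theorem 1, and let $K\le n\le2K$. Let $J$ be a set of $K$ items whose bids are at least as high as all other bids. Then some $b$-optimal list displays exactly $J$.*

*Proof.* The case $n=K$ is trivial. Otherwise, choose positive bids $b'$ near $b$ such that

- every $b'$-optimal list is $b$-optimal,
- bids in $J$ strictly exceed all other bids, and
- distinct exposure vectors $x(\sigma)$ have distinct inner products with $b'$.

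The last condition excludes only finitely many hyperplanes, so such $b'$ exists. All $b'$-optimal lists have the same exposure vector. Displayed items have positive exposure, so these lists all display the same set.

If this set is not $J$, it contains some $i\notin J$ and omits some $j\in J$. Since $E_k$ ignores its own argument, $x_j(\sigma^{ij})=x_i(\sigma)$. Under the bids $b'$, every optimal list then has $\Delta_{ij}(\sigma)=(b'_j-b'_i)\,x_i(\sigma)>0$. By Lemma 6, this contradicts statement 3. ∎

### A.2 Proof of Theorem 1

**1 ⇒ 2.** Cole and Tao [5] prove the following. Suppose that a finite set of allocations is closed under exchanging the bundles of any two agents, and that each agent's utility depends only on its own bundle. Then some lottery over these allocations is envy-free and Pareto optimal in expected utility. Apply this with the items as agents, user–position pairs as goods, and deterministic policies as allocations.

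**2 ⇒ 3** is immediate.

**3 ⇒ 1.** By continuity, it suffices to work with relevances in $(0,1)$. We use the fact that a nonzero analytic function on an open cube has a closed, nowhere dense zero set. In particular, if the maximum of finitely many analytic functions is a constant, then one of them equals that constant identically.

*Step 1: total exposure is constant.* Let $\mathit{TE}(z):=\sum_kE_k(z)$, and let $\mathit{TE}^*(z)$ be its maximum over all reorderings of $z$. Given $z,z'\in(0,1)^K$, take $2K$ items with these relevances and equal bids. Lemma 7, applied to the first $K$ items, gives $\mathit{TE}^*(z)\ge \mathit{TE}^*(z')$. So $\mathit{TE}^*$ is a constant $\tau$.

Suppose that all $E_k$ are nonincreasing. Since $\sum_kE_k(t,\dots,t)=\tau$ for all $t$, each $E_k$ is constant on the diagonal. Every point lies coordinatewise between two diagonal points, so each $E_k$ is constant and we are done.

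From now on the $E_k$ are analytic. Some reordering of $\mathit{TE}$ is then identically $\tau$, so $\mathit{TE}\equiv\tau$.

*Step 2: settled positions.* Call $C\subseteq\{1,\dots,K\}$ *settled* if each $E_k$ with $k\in C$ is a constant $e_k$, and $E_l\le e_k$ everywhere for all $k\in C$ and $l\notin C$. The empty set is settled. Let $C$ be a maximal settled set, and suppose for contradiction that $c:=|C|<K$. Maximality implies:

(∗) No $E_l$ with $l\notin C$ is a constant that bounds every $E_{l'}$ with $l'\notin C$ from above.

We use three kinds of items, with parameters $A,B>0$:

- a set $H$ of $c$ *high* items, with bid $A+B$ and relevance vector $h$;
- one item $j$, with bid $A+1$;
- at least $K-c-1$ *low* items, with bid $A$.

By Step 1, the value of a list is
$$A\tau+B\sum_{i\in H}x_i(\sigma)+x_j(\sigma).\tag{2}$$
Thus the set of optimal lists does not depend on $A$.

Call a list *standard* if it displays $j$ and places the items of $H$ in the positions of $C$. Call the relevances *generic* if, in every list, every position outside $C$ has exposure strictly below $e_k$ for all $k\in C$. By (∗) and analyticity, generic relevance vectors form an open dense set.

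For generic relevances, $\sum_{i\in H}x_i$ is maximal exactly when $H$ occupies $C$. So for large $B$, (2) shows that the optimal lists are exactly the standard lists that maximize $x_j$.

*Step 3: the best exposure of $j$.* With exactly $K-c-1$ low items, of relevances $\ell$, let $g(h,\ell)$ be the largest exposure of $j$ in a standard list. It is a maximum of finitely many analytic functions, and it does not depend on $r_j$.

We claim that it does not depend on $\ell$ either. Take two batches of $K-c-1$ low items, with relevances $\ell$ and $\ell'$, so that there are fewer than $2K$ items in all. For generic relevances and large $B$, apply Lemma 7 to the set consisting of $H$, $j$ and the first batch. This gives $g(h,\ell)\ge g(h,\ell')$. By density and continuity the inequality holds everywhere, and by symmetry it is an equality. We write $g(h)$ for the common value.

The function $g$ is not constant. Otherwise one of the functions in the maximum would equal that constant identically. Then some $E_l$ with $l\notin C$ would be constant and would bound all the others outside $C$, contrary to (∗). In particular, $c\ge1$.

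*Step 4: a profitable exchange.* Now use $K-c$ low items, again writing $\ell$ for their relevances, so that $n=K+1$. Each standard list defines an analytic function of $(h,\ell)$, namely the exposure of $j$. Let $\Psi$ be the finite set of distinct functions obtained in this way. By Step 3, their maximum is $g(h)$.

On an open dense set, the members of $\Psi$ take pairwise distinct values. If the largest member were a constant function at every such point, then $g$ would take finitely many values and, being continuous, would be constant. Hence there is an open ball on which a nonconstant $\psi\in\Psi$ strictly exceeds all other members.

On this ball $\psi$ equals $g(h)$, and by analyticity it is not constant there. So $\partial\psi/\partial h_i\ne0$ somewhere in the ball, for some $i\in H$. Write $h^{i\leftarrow t}$ for $h$ with $h_i$ replaced by $t$. The set of triples $(h,\ell,t)$ with $(h,\ell)$ in the ball and
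$$\zeta:=\psi(h^{i\leftarrow t},\ell)-\psi(h,\ell)>0$$
is open and nonempty. Choose a triple in this set for which the relevances, with $r_j=t$, are generic. Then fix a large $B$.

Every optimal list $\sigma$ is standard and has $\psi$ as the exposure function of $j$. The exchange of $i$ and $j$ moves $j$ to a position of constant exposure, so $x_j(\sigma^{ij})=x_i(\sigma)$. It moves $i$ to the former position of $j$, so
$$x_i(\sigma^{ij})=\psi(h^{i\leftarrow t},\ell)=x_j(\sigma)+\zeta .$$
Therefore $\Delta_{ij}(\sigma)\ge A\zeta-B-1$ for every optimal list. This is positive for large $A$, which by Lemma 6 contradicts statement 3. So $C=\{1,\dots,K\}$, and the model is position-based. ∎

### A.3 Proof of Theorem 2

Take the market of Table 1 and a Pareto optimal policy $\pi$. The feasible impact vectors form a polytope, so $\pi$ maximizes $\sum_iw_i\mathit{Imp}_i$ for some strictly positive weights $w$. Every list that $\pi$ uses then maximizes weighted clicks for its user. Scale $w$ so that the largest weight of a popular item is $1$.

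*Case 1: $w_0>1$.* For $u_1$, a list that starts with a popular item has value at most $1$. Item $0$ followed by a popular item of weight $1$ has value $w_0\delta^2+1-\delta^2>1$. So item $0$ is always first for $u_1$. The popular items share at most $1+K\delta$ clicks, so one of them has impact at most $(1+K\delta)/(n-1)$. An exchange with item $0$ gives it at least $1$.

*Case 2: $w_0\le1$, and $w_i<1$ for some popular item $i$.* User $u_1$ clicks at most once, and the optimal value for her is $1$. So she never clicks $i$. Hence $i$ is never first for her, and $\mathit{Imp}_i(\pi)\le\delta$. Some other item is first for $u_1$ with probability at least $1/(n-1)$. An exchange with that item gives $i$ at least $1/(n-1)$.

*Case 3: $w_0\le1$, and all popular items have weight $1$.* For $u_2$, a list of $K$ popular items has value $1-(1-\delta)^K$. A list containing item $0$ has value at most $1-(1-\delta)^{K-1}(1-\delta/2)$, which is smaller. So item $0$ is never shown to $u_2$, and $\mathit{Imp}_0(\pi)\le\delta^2$. An exchange with the item most often ranked first for $u_2$ gives it at least $\delta/(2(n-1))$.

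For any $\alpha<n-1$ and small enough $\delta$, each case violates $\alpha$-envy-freeness.

For the upper bound, choose a Pareto optimal policy that gives every item at least its impact under the uniform policy. The first position alone makes this impact at least $\frac1n\sum_ur(u,i)$. No policy gives item $i$ more than $\sum_ur(u,i)$. ∎

### A.4 Proof of Theorem 3

*The market.* Choose a rational $\nu>1$ close to $1$ and a large integer $D$ such that $\rho:=1/(2\alpha\nu D)\le1/2$ satisfies
$$4\alpha\nu\beta<(1-\rho)^{K-1}S.\tag{3}$$
Choose $T\ge1$ with $\nu^{T+1}\ge2K$. There are item groups $G_0,\dots,G_T$ of sizes $n_t=\nu^tn_0$. Here $n_0\ge\alpha K$ is any integer that makes all sizes integral, so the groups can be arbitrarily large.

There are $m_t=D^{T-t}$ users of type $t$, for $t=0,\dots,T$. Their nonzero relevances are as follows.

- A user of type $t\ge1$ has relevance $\rho$ for $G_t$ and relevance $1$ for $G_{t-1}$.
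- A user of type $0$ has relevance $\rho$ for $G_0$ and relevance $\eta:=1/(KD^{T+1})$ for $G_T$.

*Bounded envy keeps all impacts low.* Let $\pi$ be $\alpha$-envy-free, possibly with short lists. For $i\in G_t$, put $a_i:=\mathit{Imp}_i(\pi)/(\rho m_t)$, and let $f_t:=\sum_{i\in G_t}a_i$. Let $y_t$ be the expected total exposure of $G_t$, averaged over the users of type $t$.

Group $G_t$ gets $\rho m_ty_t$ clicks from users of type $t$. It gets at most $m_t/D$ other clicks. For $t<T$, this is because each user of type $t+1$ clicks at most once. For $t=T$, it is because $m_0K\eta=m_T/D$. Hence
$$f_t\le y_t+\frac1{\rho D}=y_t+2\alpha\nu.\tag{4}$$

When $i$ takes the position of $j$, the items above that position stay the same, except that $j$ may replace $i$. Therefore
$$x_i(u,\sigma^{ij})\ge\big(1-r(u,j)\big)\,x_j(u,\sigma)$$
always holds, and $x_i(u,\sigma^{ij})\ge x_j(u,\sigma)$ holds whenever $r(u,i)\ge r(u,j)$.

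For $t\ge1$, average the envy constraints over $i\in G_{t-1}$ and $j\in G_t$, counting only clicks from type $t$ after the exchange. This gives
$$\frac{m_ty_t}{n_t}\le\alpha\,\frac{\rho m_{t-1}f_{t-1}}{n_{t-1}},\qquad\text{so}\qquad y_t\le\alpha\nu\rho D\,f_{t-1}=\frac{f_{t-1}}2 .$$
Averaging over $i\in G_T$ and $j\in G_0$, with clicks from type $0$, gives
$$\frac{\eta(1-\rho)m_0y_0}{n_0}\le\alpha\,\frac{\rho m_Tf_T}{n_T},\qquad\text{so}\qquad y_0\le\frac{K}{\nu^{T+1}}\,f_T\le\frac{f_T}2 .$$
Let $F:=\max_tf_t$. By (4), $F\le F/2+2\alpha\nu$. Thus $f_t\le4\alpha\nu$ for every $t$.

Items $i,i'$ of the same group have identical relevances, so an exchange gives $i'$ exactly the impact of $i$. Hence $a_i\le\alpha a_{i'}$. Averaging over $i'$ gives $a_i\le\alpha f_t/n_t$.

*A better policy.* Let $\kappa:=(1-\rho)^{K-1}S/K$. By (3), for each $t$ and each $i\in G_t$,
$$\sum_{i'\in G_t}\frac{\beta a_{i'}}\kappa<K\qquad\text{and}\qquad\frac{\beta a_i}{\kappa}<\frac{\alpha K}{n_t}\le1 .$$
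So we can choose $p_i\in(\beta a_i/\kappa,1]$ with $\sum_{i\in G_t}p_i=K$. Every vector in $[0,1]^{G_t}$ with sum $K$ is the vector of inclusion probabilities of a random $K$-subset of $G_t$.

Show such a subset, in uniformly random order, to every user of type $t$. Conditional on being shown, an item has expected exposure at least $\kappa$. Each $i\in G_t$ therefore receives at least $\rho m_t\kappa p_i>\beta\,\mathit{Imp}_i(\pi)$ clicks. This policy uses full lists, so $\pi$ fails to be $\beta$-efficient under either convention. ∎

### A.5 Proof of Theorem 4

Let $w_i:=1/\mathit{Imp}_i(\pi)$. For a user $u$ and a list $\sigma$ before the cut, define
$$a_k:=\gamma^{k-1}\,w_{\sigma_k}\,r(u,\sigma_k)\,x_{\sigma_k}(u,\sigma),\qquad R_k:=\sum_{l\ge k}a_l .$$
Then $R_1$ is the expected weighted impact of the list after the cut. Let $s=s(u,\sigma)\ge0$ be the amount by which $R_1$ falls short of its maximum over all lists for $u$. Maximization over $\Pi_L$ separates across users, so
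$$\sum_u\mathbb E_\sigma[s(u,\sigma)]=\operatorname{gap}(\pi)\le\varepsilon .$$

**Part 1.** If $\gamma>0$, deleting $\sigma_k$ leaves the earlier terms unchanged and multiplies each later term by at least $1/\gamma$. Hence $R_{k+1}\le\gamma(R_k+s)$. This inequality is trivial if $\gamma=0$. Substituting $R_{k+1}=R_k-a_k$ gives
$$R_k+s\le L\,(a_k+s).\tag{5}$$

Fix $i\ne j$, and consider the contribution of $(u,\sigma)$ to $w_i\mathit{Imp}_i(\pi^{ij})$.

(a) Suppose $j=\sigma_k$ and $i$ is not above $j$. The contribution is the last term of the list $(\sigma_1,\dots,\sigma_{k-1},i)$. That list has value at most $R_1+s$, so its last term is at most $R_k+s$. By (5), this is at most $L(a_k+s)$.

(b) Suppose $i=\sigma_l$ and $j=\sigma_k$ with $l<k$. Deleting entries $l,\dots,k-1$ of $\sigma^{ij}$ returns $i$ to its original position below its original predecessors. So the exchange does not raise its exposure, and it multiplies its probability of being shown by at most $\gamma$. The contribution is at most $\gamma a_l$.

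(c) If $j$ is not in $\sigma$, the contribution is zero.

Summed over users and in expectation, case (a) contributes at most $L\big(w_j\mathit{Imp}_j(\pi)+\varepsilon\big)=L(1+\varepsilon)$. Case (b) contributes at most $\gamma w_i\mathit{Imp}_i(\pi)=\gamma$. This proves part 1.

**Part 2.** Let $\beta_0:=1+(1-\gamma)(S-1)$. Given any policy $\pi'$, define $\pi''\in\Pi_L$ as follows. Draw a list from $\pi'$, delete its first $t$ entries, and apply the random cut, where
$$\Pr[t=0]=\frac1{\beta_0},\qquad\Pr[t=l]=\frac{(1-\gamma)q^{l}}{\beta_0}\quad(1\le l\le K-1).$$
Consider the item in position $k$. If $t<k$, the deletion multiplies its exposure by at least $q^{-t}$, and it survives the cut with probability $\gamma^{k-1-t}$. Its expected exposure is therefore multiplied by at least
$$\frac1{\beta_0}\Big(\gamma^{k-1}+(1-\gamma)\sum_{l=1}^{k-1}\gamma^{k-1-l}\Big)=\frac1{\beta_0}.$$
Thus
$$\sum_iw_i\mathit{Imp}_i(\pi')\le\beta_0\sum_iw_i\mathit{Imp}_i(\pi'')\le\beta_0(n+\varepsilon).$$
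This gives the stated inequality and $\beta$-efficiency. The claim about geometric means follows from the AM–GM inequality.

**Part 3.** Let $\tilde\pi$ be the filled policy. Filling lowers no impact, so $\tilde\pi$ is $\beta$-efficient and $w_i\mathit{Imp}_i(\tilde\pi)\ge1$.

Condition on the prefix $P$ that survives the cut. Outcomes in which $j\in P$ and $i$ is not above $j$ contribute to $w_i\mathit{Imp}_i(\tilde\pi^{ij})$ exactly as in case (a), for a total of at most $L(1+\varepsilon)$. Two other situations remain. If $i\in P$ and $j$ is not above $i$, the exchange moves $i$ down or out, so $i$ does not gain. If neither item is in $P$, the exchange leaves the conditional distribution of the filled list unchanged. Hence
$$w_i\mathit{Imp}_i(\tilde\pi^{ij})\le L(1+\varepsilon)+w_i\mathit{Imp}_i(\tilde\pi)\le\big(1+L(1+\varepsilon)\big)\,w_i\mathit{Imp}_i(\tilde\pi).$$

**Part 4.** We first compute the gap, using the method of [1, 10]. For a user $u$, let $b_i:=w_ir(u,i)$ and $c_i:=\gamma q\,(1-r(u,i))<1$. A list has value $\sum_kb_{\sigma_k}\prod_{l<k}c_{\sigma_l}$. Exchanging adjacent entries shows that any chosen set is best ordered by decreasing $b_i/(1-c_i)$. Number the items in this order. The best value is $V(1,K)$, where
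$$V(i,k)=\max\{V(i+1,k),\ b_i+c_iV(i+1,k-1)\}$$
and $V(n+1,\cdot)=V(\cdot,0)=0$. Solving this for every user gives $G:=\operatorname{gap}(\pi)$ and a policy $\pi'$ that attains it.

Start from the policy that shows one uniformly random item. Each item then receives at least $1/n$ of its largest possible impact, so the objective is within $n\log n$ of its maximum. While $G>\varepsilon$, replace $\pi$ by $(1-\theta)\pi+\theta\pi'$ with
$$\theta:=\frac{G}{2(2n+G)^2}\le\frac12 .$$
The ratios $z_i:=\mathit{Imp}_i(\pi')/\mathit{Imp}_i(\pi)$ are nonnegative and sum to $n+G$. Hence $\sum_i(z_i-1)^2\le(2n+G)^2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the objective increases by at least
$$\theta G-\theta^2(2n+G)^2=\frac{G^2}{4(2n+G)^2}\ge\frac{\varepsilon^2}{36n^2}.$$
The iteration therefore stops after at most $36n^3\varepsilon^{-2}\log n$ updates. ∎

## B The Scope of Theorem 1

**Some regularity is needed.** Let $K=3$, $E_1=E_2=1$ and $E_3(z)=\frac12-\frac14\max\{z_2-z_1,0\}$. This model is neither regular nor position-based. In any market, take an envy-free and Pareto optimal policy for the PBM $(1,1,\frac12)$, and sort the first two entries of every list by decreasing relevance. Sorting changes nothing in the PBM, and the sorted policy has the same impacts in both models. Every exchange and every competing policy yields at most its PBM impacts. So the sorted policy is envy-free and Pareto optimal in the new model too.

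**Logit choice is also incompatible with the axioms.** In the logit (Luce) model [13] with position weights $e_k\in(0,1]$, position $k$ is chosen with probability $z_kE_k(z)$, where
$$E_k(z)=\frac{e_k}{1+\sum_le_lz_l}.$$
This falls outside Definition 1, because $E_k$ depends on $z_k$. However, the proof of Lemma 6 uses only that the $E_k$ are continuous, take values in $[0,1]$, and are positive at $0$.

For $K\ge2$, take $K-1$ items with relevance $\frac12$ and bid $B$. Add an item $i$ with relevance $\delta$ and bid $1$, and an item $j$ with relevance $2\delta$ and bid $2$. For small $\delta$, the total exposure of the first $K-1$ items is maximized only by lists that show all of them together with $i$. For large $B$, every optimal list therefore displays $i$ and omits $j$. For each such list,
$$\Delta_{ij}(\sigma)=2x_j(\sigma^{ij})-x_i(\sigma)\ge\Big(\frac2{1+\delta}-1\Big)x_i(\sigma)>0 .$$
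By Lemma 6, some market has no envy-free and Pareto optimal policy.
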